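\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{$\Omega(\log\log^* n)$ Worst-Case Locality Is Necessary for Data Compression with Local Decoding and Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a memoryless source be compressed so that every symbol can be both decoded and updated with a constant number of bit probes? We show that it cannot. Consider any fixed-length scheme of rate below one for a Bernoulli source, deterministic or with a shared random seed. If it decodes correctly with probability $1/2$ after $n$ random updates, then its decoder or its updater makes $\log\log^* n-O(1)$ probes in the worst case. Earlier converses assumed that the codeword is independent of the update history and that its bits have balanced degrees. This one assumes neither.

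For history-independent schemes with arbitrary degrees, we prove the $\Omega(\log\log n)$ bound conjectured by Vatedka, Chandar and Tchamkerten whenever one of the two localities is bounded. A construction shows that their $\Omega(\log n)$ bound on the product of the nonadaptive localities fails when degrees are unbalanced.
\end{abstract}

\section{Introduction}
Let $X^n$ be a message of $n$ independent Bernoulli($p$) symbols, where $0<p<1/2$. It is stored as a codeword of at most $nR$ bits, where $R<1$.\footnote{We regard $p$ and $R$ as fixed, and constants may depend on them. Logarithms are binary. We set $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and $\log^* n$ is the least $j$ with $\tow(j)\ge n$.} Two algorithms access the codeword.
\begin{itemize}
\item {\bf Local decoder:} Given $i\in[n]$, it reads at most $r$ codeword bits and returns an estimate $\widehat X_i$.
\item {\bf Local updater:} Given $i\in[n]$ and a new value for $X_i$, it reads and writes at most $t$ codeword bits in total.
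\end{itemize}
Both algorithms may be adaptive, and computation is free. They keep no memory outside the codeword. We take $r,t\ge1$.

Vatedka, Chandar and Tchamkerten~\cite{vct} showed that $r,t=O(\log\log n)$ is achievable at every rate above the entropy $H(p)$. Their converse rests on three assumptions.
\begin{itemize}
\item[(A1)] The message is encoded and decoded by running the local algorithms on every symbol.
\item[(A2)] The codeword does not depend on the history of updates.
\item[(A3)] In both the encoding graph and the decoding graph, the largest degree of a codeword bit is within a constant factor of the average.
\end{itemize}
Under (A1)--(A3) they obtained
\begin{equation}\label{eq:product}
rt=\Omega(\log n)
\end{equation}
for nonadaptive schemes, and from it
\begin{equation}\label{eq:sum}
r+t=\Omega(\log\log n)
\end{equation}
for adaptive schemes. They conjectured that \eqref{eq:sum} holds without (A3), and even without (A2).

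These assumptions exclude ordinary data structures. One global counter violates (A3), and the memory table of~\cite{vct} itself violates (A2). To our knowledge, it was open whether a general scheme can achieve
\[
(r,t)=(O(1),O(1)).
\]
We show that it cannot. We also prove a case of the first conjecture, and show that (A3) cannot be dropped from \eqref{eq:product}.

\subsection{Prior work}
Each kind of locality can be made constant separately. Following~\cite{mhmp}, constant-probe decoding at any rate above entropy was achieved in~\cite{mcw}. In the codes of~\cite{mm}, an update changes a constant number of codeword bits. The two operations can also be made simultaneously constant \emph{on average}~\cite{vt}; see~\cite{csw} for an earlier result of this type. Theorem~\ref{thm:general} below therefore separates average from worst-case locality.

With words of $\Theta(\log n)$ bits, entropy-coded arrays support both operations in constant time~\cite{bhklz}. The lower bounds in that model~\cite{bhklz,llyz} concern a vanishing relative redundancy, whereas ours hold at every rate below one. The $\Theta(\log\log\log n)$ bound for fixed-size tiny pointers~\cite{tiny} concerns a specific allocation interface, not arbitrary encodings.

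Several of our tools are known. Setting aside high-degree variables is familiar from lower bounds for static data structures and for sampling~\cite{viola,kow}. Scheduling by a graph coloring is standard in distributed computing. The remark that an error caused by few symbols cannot be very unlikely is used in~\cite{vct}. The new steps are Lemma~\ref{lem:hybrid}, which handles high-degree bits that keep changing, and the nested subsampling in Lemma~\ref{lem:biterror}. Our construction starts from the block-and-residual structure of~\cite{mcw,vct}. It uses the rows and columns of a product code, retrieval by sparse linear systems~\cite{dp}, and a stash as in~\cite{kmw}.

\section{Contributions}
We first make the model precise.

\subsubsection{Access sets}
The algorithms are deterministic once a shared random seed is fixed. The seed is independent of the message and the updates, and is not charged to the rate. Fresh private coins are not covered. We may assume that the probe bounds hold on all codeword contents, by halting an algorithm that exceeds them.

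The \emph{access set} $\cA(i)$ consists of the codeword bits that the decoder or the updater of position $i$ can probe, over all contents and both new values. Counting nodes in decision trees gives $|\cA(i)|\le 2^r+2^{t+1}$. For nonadaptive schemes, $|\cA(i)|\le r+2t$.

\subsubsection{Random updates}
A \emph{random update} chooses a uniform position and gives it a fresh Bernoulli($p$) value, independently of the past. A scheme that is reliable for every fixed sequence of positions is also reliable for random positions. A converse for random updates thus covers both requirements.

Our main result uses none of (A1)--(A3).

\begin{theorem}\label{thm:general}
There is an integer $c=c(p,R)$ with the following property. Suppose that all access sets have size at most $A$ and that $n\ge\tow(cA)$. Start from any message and any codeword, and perform any fixed number $T\ge n$ of random updates. Then, with probability at least $0.99$, the local decoder errs on at least $n/\tow(cA)$ positions.

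In particular, if $\Pr[\widehat X^n\ne X^n]\le1/2$ after these updates, then
\[
\max\{r,t\}\ge\log\log^* n-O(1),
\]
and $r+t=\Omega(\log^* n)$ if the scheme is nonadaptive.
\end{theorem}

So with constant locality even the fraction of wrong symbols cannot vanish. This holds whatever global encoder produced the initial codeword.

Next we keep (A1) and (A2), in a weak form. Fix a deterministic scheme and an initial codeword. Call a message \emph{good} if writing its $n$ symbols with the updater gives the same codeword in every order, and the local decoder recovers the whole message from that codeword. Call the scheme \emph{history independent} if $X^n$ is good with probability at least $1/2$. This is implied by (A1), (A2) and an error probability of at most $1/2$.

\begin{theorem}\label{thm:hi}
Consider a history-independent scheme. Suppose that for each position at most $d$ distinct bits can be read by the decoder, and at most $D$ distinct bits can be written by the updater. Then, for a constant $c=c(p,R)$,
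\begin{equation}\label{eq:hi}
\log n\le cd\,(cd^2D)^{\min\{d,D\}}.
\end{equation}
In particular,
\begin{equation}\label{eq:hi2}
2^{\min\{r,t\}}\,(r+t)=\Omega(\log\log n).
\end{equation}
\end{theorem}

Here \eqref{eq:hi2} follows by taking $d=2^r$ and $D=2^{t+1}$. It proves \eqref{eq:sum} without (A3) whenever $r$ or $t$ is bounded, and gives $r+t=\Omega(\log\log\log n)$ for all history-independent schemes. If one of the two algorithms is nonadaptive, \eqref{eq:hi} gives $r+t=\Omega(\sqrt{\log\log n})$. If both are nonadaptive and $r$ is fixed, it gives $t=\Omega((\log n)^{1/r})$. The last exponent cannot be replaced by one.

\begin{theorem}\label{thm:ach}
For all $\varepsilon,\delta>0$ and all large $n$, there is a nonadaptive history-independent scheme of rate at most $H(p)+\varepsilon$ with
\[
(r,t)=\left(O(1),\,O\big((\log n)^{2/3+\delta}\big)\right),
\]
for which $X^n$ is good with probability $1-O(n^{-2})$. The constants depend on $p$, $\varepsilon$ and $\delta$.
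\end{theorem}

We do not claim that Theorem~\ref{thm:general} is tight, and we do not settle the first conjecture when $r$ and $t$ both grow.

In both converse proofs we set $\gamma=(1-R)/3$ and use the following fact. For at most $n$ numbers $e_i\in[0,1]$,
\begin{equation}\label{eq:fano}
\sum_i H(e_i)\ge\gamma n\quad\Longrightarrow\quad\sum_i e_i\ge\gamma^2n/4.
\end{equation}
It follows from $H(x)\le2\sqrt x$ and the Cauchy--Schwarz inequality.

\section{Lower bound for arbitrary schemes}

The difficulty comes from codeword bits that many positions can access. There are few such bits, but every update may rewrite them, so their history is too long to condition on. We show that, as far as local errors are concerned, they behave as if their contents had been fixed in advance. A counting argument then applies to the other bits.

\subsection{Proof of Theorem~\ref{thm:general}}

\subsubsection{A gap in the degrees}
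For an integer $\Delta\ge2$, define
\begin{gather*}
\chi=\Delta^2,\qquad k=\chi^{\chi+1},\qquad q=\frac{\gamma^2}{4}\Big(\frac{p}{8\chi}\Big)^{k},\\
L=\Big\lceil\frac{8k^2}{q^2}\Big\rceil,\qquad M=\chi L,\qquad \eta=\Big(\frac{q^2}{4kM}\Big)^2,
\end{gather*}
and $F(\Delta)=\lceil\Delta/\eta\rceil$. Since $\log\log F(\Delta)=O(\Delta^2\log\Delta)$, there is an integer $\Delta_*\ge2$ such that $F(\Delta)\le2^{2^{2^\Delta}}$ for all $\Delta\ge\Delta_*$. Put $\Delta_0=\max\{A,\Delta_*\}$, $\Delta_{j+1}=F(\Delta_j)$ and $J=\lceil A/\gamma\rceil$. For a suitable $c$ we have $\Delta_J\le\tow(cA)\le n$.

Fix the seed. The \emph{degree} of a codeword bit is the number of access sets that contain it. An access set contains bits from at most $A$ of the $J$ degree ranges $(\Delta_j,\Delta_{j+1}]$, $0\le j<J$. Hence some range is met by at most $\gamma n$ access sets. Fix such a range, and use the parameters above with $\Delta=\Delta_j$.

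Call a bit \emph{light} if its degree is at most $\Delta$, and \emph{heavy} if its degree exceeds $F(\Delta)$. There are at most $An/F(\Delta)\le\eta n$ heavy bits. Call a position \emph{regular} if its access set contains only light and heavy bits. At least $(1-\gamma)n$ positions are regular. Note also that $n\ge1/\eta\ge4kM$.

Join two positions if their access sets share a light bit. This graph has maximum degree at most $\chi-1$, so we can fix a proper coloring with colors $1,\dots,\chi$. Let $B_i$ be the ball of radius $\chi+1$ around $i$. Then $|B_i|\le k$, and each position lies in at most $k$ balls.

\subsubsection{Histories}
Let $T_0=\lfloor n/M\rfloor$, so that $T_0\ge n/(2M)\ge2k$. Condition on everything before the last $MT_0$ updates, and regard the codeword at that time as the initial one. Divide these updates into $M$ \emph{epochs} of $T_0$ slots each. Group the epochs into $\chi$ \emph{periods} of $L$ consecutive epochs.

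A \emph{step} is a triple $(j,v,\sigma)$ consisting of a position, a value and an assignment to the heavy bits. For regular $j$, executing the step means running the updater on $(j,v)$ with the heavy bits set to $\sigma$, and keeping only its changes to light bits. A \emph{history} assigns an ordered list of steps to each epoch.

The real history has the step $(I_s,V_s,\Gamma_s)$ in slot $s$. Here $(I_s,V_s)$ is the random update and $\Gamma_s$ is the content of the heavy bits just before it. Let $\Gamma_*$ be their final content.

A history is \emph{orderly at $i$} if
\begin{itemize}
\item $i$ is regular and no irregular position of $B_i$ occurs;
\item each regular position of $B_i$ occurs exactly once, and does so in the period given by its color.
\end{itemize}
For a history $\omega$ and a heavy assignment $\sigma_*$, define $\phi_i(\omega,\sigma_*)\in\{0,1\}$ as follows. If $\omega$ is not orderly at $i$, it is zero. Otherwise, execute only the steps with positions in $B_i$, starting from the initial light bits. Then run the decoder of $i$ with heavy bits $\sigma_*$. Set $\phi_i=1$ exactly when its output differs from the value written to $i$.

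\begin{lemma}\label{lem:local}
Let $\omega$ be orderly at $i$. Execute all its steps, letting those with positions outside $B_i$ write arbitrary values in their access sets. The light bits of $\cA(i)$ end with the same values as when only the steps in $B_i$ are executed.
\end{lemma}

\subsubsection{Interpolation}
For $0\le m\le M$, let $z=(\sigma_{m+1},\dots,\sigma_M,\sigma_*)$ be a tuple of heavy assignments. Form a history $\omega$ whose first $m$ epochs are real. Each later epoch $l$ consists of $T_0$ fresh random updates, all carrying the assignment $\sigma_l$. Define
\[
\Psi_m(z)=\frac1n\sum_{i}\E_{\mathrm{fresh}}\,\phi_i(\omega,\sigma_*),
\]
where the expectation is over the fresh updates only. The function $\Psi_m$ is determined by the first $m$ real epochs.

Let $\Phi_m$ be the average of $\Psi_m(\Gamma_{s_{m+1}},\dots,\Gamma_{s_M},\Gamma_*)$ over all choices of one slot $s_l$ in each epoch $l>m$.

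\begin{lemma}\label{lem:ideal}
$\Psi_0(z)\ge q$ for every $z$.
\end{lemma}

\begin{lemma}\label{lem:hybrid}
$\E|\Phi_m-\Phi_{m-1}|\le q^2/M$ for $1\le m\le M$.
\end{lemma}

By these two lemmas, $\Phi_0\ge q$ always and $\E|\Phi_M-\Phi_0|\le q^2$. Markov's inequality gives $\Phi_M\ge q/2$ with probability at least $1-2q\ge0.99$. By Lemma~\ref{lem:local}, the real decoder errs at $i$ whenever $\phi_i=1$ for the real history and $\Gamma_*$. The fraction of wrong positions is therefore at least $\Phi_M$. Finally, $q/2\ge1/F(\Delta)\ge1/\tow(cA)$.

If the error probability is at most $1/2$, we conclude that $n<\tow(cA)$, so $A\ge(\log^* n)/c$. The bounds on $|\cA(i)|$ give the remaining claims. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
Let $\Lambda_u$ be the set of light bits accessible from positions within distance $u$ of $i$. We show by induction that the two executions agree on $\Lambda_{\chi-l}$ after $l$ periods. The case $l=0$ is trivial, and the case $l=\chi$ is the lemma.

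Let $l\ge1$ and take a bit in $\Lambda_{\chi-l}$. Every position that can access it is within distance $\chi-l+1$ of $i$. If no such position occurs in period $l$, the bit is unchanged in both executions.

Otherwise let $j$ be one that occurs. It is regular, has color $l$, and occurs once. Its neighbors lie in $B_i$ and have other colors, so they do not occur in this period. Thus $j$ finds its light bits as they were when the period began, and no other step of the period writes to them. These bits lie in $\Lambda_{\chi-l+1}$, so $j$ acts identically in both executions. \qed

\subsection{Proof of Lemma~\ref{lem:ideal}}
Fix $z$ and consider an auxiliary history. Each regular position $j$ independently chooses a uniform bit $Y_j$ and a uniform epoch $l$ in the period of its color. It occurs once, as the step $(j,Y_j,\sigma_l)$. Steps within an epoch are ordered by position. This history is orderly at every regular $i$.

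Execute all steps, and let $Z$ be the final content of the light bits. Since $Z$ has at most $nR$ bits,
\[
H(Y\mid Z)\ge(1-\gamma-R)n\ge\gamma n.
\]
With heavy bits $\sigma_*$, the estimate of each regular position is a function of $Z$. By Fano's inequality and \eqref{eq:fano}, the expected number of errors is at least $\gamma^2n/4$. Lemma~\ref{lem:local} then gives
\begin{equation}\label{eq:aux}
\sum_i\E_{\mathrm{aux}}\,\phi_i\ge\gamma^2n/4.
\end{equation}

We now change the measure inside each ball. Let $i$ be regular, and let $B_i$ contain $k'\le k$ regular positions. In a history that is orderly at $i$, steps of $B_i$ in the same period share no light bit, so they commute. Given $z$, the value of $\phi_i$ thus depends only on the epochs and values of these $k'$ positions.

Each such choice of epochs and values has auxiliary probability $(2L)^{-k'}$. Under fresh random updates it can be realized by at least $(T_0-k)^{k'}\ge(T_0/2)^{k'}$ choices of distinct slots, with all other slots avoiding $B_i$. These are disjoint events, each of probability at least
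\[
(p/n)^{k'}(1-k/n)^n\ge(p/n)^{k'}4^{-k}.
\]
The ratio of the fresh probability to the auxiliary one is therefore at least
\[
(pT_0L/n)^{k'}4^{-k}\ge\big(p/(8\chi)\big)^k.
\]
Combining this with \eqref{eq:aux} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}
Below, $s$ ranges over the slots of epoch $m$, and $z$ ranges over all tuples $(\sigma_{m+1},\dots,\sigma_M,\sigma_*)$. There are at most $2^{M\eta n}$ such tuples. By the definition of $\Phi_m$,
\begin{equation}\label{eq:max}
|\Phi_m-\Phi_{m-1}|\le\max_z\Big|\Psi_m(z)-\frac1{T_0}\sum_s\Psi_{m-1}(\Gamma_s,z)\Big|.
\end{equation}
Taking the maximum has removed all dependence on the future of the real process.

Condition on the first $m-1$ epochs and fix $z$. The value of $\phi_i$ depends on epoch $m$ only through the list $\lambda_i$ of its steps with positions in $B_i$. Let $\psi_i(\lambda_i)\in[0,1]$ be the expectation of $\phi_i$ over the fresh updates in the later epochs. Put
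\[
G_z(j,v,\sigma)=\sum_{i:\,j\in B_i}\big[\psi_i((j,v,\sigma))-\psi_i(\emptyset)\big].
\]
Then $|G_z|\le k$. Let $\bar G_z(\sigma)$ be the mean of $G_z(I,V,\sigma)$ for a random update $(I,V)$.

Take any list of steps $(o_s)$ for epoch $m$, and let $N_i$ be the length of $\lambda_i$. Then
\begin{multline}\label{eq:linear}
\Big|\sum_i\psi_i(\lambda_i)-\sum_i\psi_i(\emptyset)-\sum_sG_z(o_s)\Big|\\
\le2\sum_iN_i(N_i-1).
\end{multline}
Indeed, index $i$ contributes zero if $N_i\le1$, and at most $N_i+1$ otherwise. The right side does not depend on $z$. For $T_0$ uniform positions, its mean is at most $2n(T_0k/n)^2\le2nk^2/M^2$.

Apply \eqref{eq:linear} to the real epoch. Apply it also, in expectation, to a fresh epoch carrying any fixed $\sigma$. Substituting both into \eqref{eq:max} gives
\[
\E|\Phi_m-\Phi_{m-1}|\le\frac{4k^2}{M^2}+\frac1n\,\E\max_z|\Xi_z|,
\]
where
\[
\Xi_z=\sum_s\big[G_z(I_s,V_s,\Gamma_s)-\bar G_z(\Gamma_s)\big].
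\]

The content $\Gamma_s$ is determined before $(I_s,V_s)$ is drawn. So $\Xi_z$ is a sum of $T_0$ martingale differences, each confined, given the past, to an interval of length $2k$. Hoeffding's lemma gives $\E e^{\theta\Xi_z}\le e^{\theta^2T_0k^2/2}$ for all real $\theta$. The maximal inequality for sub-Gaussian variables and $\eta n\ge1$ now give
\[
\E\max_z|\Xi_z|\le k\sqrt{2T_0(1+M\eta n)\ln2}\le2kn\sqrt\eta.
\]
By the choice of parameters, $4k^2/M^2$ and $2k\sqrt\eta$ are each at most $q^2/(2M)$. \qed

\section{Lower bound for history-independent schemes}

We first recover the encoding and decoding graphs of~\cite{vct}. Let $\cN_e(a)$ be the set of positions whose updater can write codeword bit $a$. Let $f_a(x)$ be the content of $a$ after writing the symbols $x_j$, $j\in\cN_e(a)$, in increasing order. Then $f_a$ depends only on $x_{\cN_e(a)}$. If $x$ is good, its codeword is $f(x)=(f_a(x))_a$, because for each $a$ we may write the symbols of $\cN_e(a)$ first. Each position lies in at most $D$ of the sets $\cN_e(a)$.

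The decoder of $i$ is a function $g_i$ of a set $\cN_d(i)$ of at most $d$ codeword bits. We call $i$ a \emph{reader} of these bits. Throughout this section, put
\begin{gather*}
\mu=\min\{d,D\},\qquad\Delta=16d^2/\gamma,\\
K=16(D\Delta)^\mu/\gamma^2,\qquad q=\gamma^2p^K/8.
\end{gather*}

\begin{lemma}\label{lem:biterror}
Let $f_a$ and $g_i$ be any functions with these degree bounds and at most $nR$ codeword bits. For every $I\subseteq[n]$ with $|I|\ge(1-\gamma)n$,
\[
\sum_{i\in I}\Pr[g_i(f(X^n))\ne X_i]\ge qn.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hi}}
We use Finner's inequality~\cite{finner}. If events $\mathcal E_i$ are determined by subsets of a family of independent variables, and each variable lies in at most $\nu$ of the subsets, then $\Pr[\bigcap_i\mathcal E_i]\le\prod_i\Pr[\mathcal E_i]^{1/\nu}$.

Let $G=4dD/q$ and $J=\lceil d/\gamma\rceil$. Each position reads at most $d$ bits. So there is $\Lambda\in\{1,G,\dots,G^{J-1}\}$ such that at most $\gamma n$ positions read a bit whose number of readers lies in $(\Lambda,G\Lambda]$. Let $I$ consist of the other positions.

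At most $dn/(G\Lambda)$ bits have more than $G\Lambda$ readers. Fix an assignment $\sigma$ to them, and substitute it into the decoders. Lemma~\ref{lem:biterror} applies to the resulting decoders. Each $X_j$ affects the correctness of at most $1+D\Lambda\le2D\Lambda$ of those in $I$. By Finner's inequality, all of them are correct with probability at most $\exp(-qn/(2D\Lambda))$.

For a good message they are all correct under some $\sigma$. A union bound gives
\[
\frac12\le\exp\Big(\frac{dn}{G\Lambda}-\frac{qn}{2D\Lambda}\Big)=\exp\Big(-\frac{dn}{G\Lambda}\Big).
\]
Hence $n\le G^J$, and $\log n\le J\log G=O(d(D\Delta)^\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem:biterror}}
We want to resample uniformly a small set $W_i$ of symbols so that the decoder of $i$ errs with constant probability. Resampling everything on which the decoder depends is too costly, since a codeword bit may depend on all $n$ symbols. Instead we repeatedly halve the set of positions, and treat each bit when only about $\Delta$ of its readers are left.

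\subsubsection{A deterministic schedule}
There are rounds $u=1,\dots,U$, where $2^{U-1}\ge n$. Let $\rho_u=2^{1-u}$. In each round, $I$ is partitioned into \emph{pools}, starting with the single pool $I$.

In round $u$, a pool $Q$ \emph{settles} every bit that has between $1$ and $\Delta/\rho_u$ readers in $Q$ and was not settled by an ancestor of $Q$. A member of $Q$ is \emph{active} if it reads one of these bits. The active and the inactive members form the two children of $Q$ in round $u+1$.

Each bit of $\cN_d(i)$ is settled by exactly one pool containing $i$. Hence each position is active at most $d$ times. Let $m_u$ count the pairs $(Q,a)$ such that $Q$ settles $a$ in round $u$. We claim that
\begin{equation}\label{eq:cost}
\sum_um_u/\rho_u\le(R+\gamma)n.
\end{equation}
Clearly $m_1\le nR$. Suppose $Q$ settles $a$ in round $u\ge2$. Then $a$ has more than $\Delta2^{u-2}$ readers in the parent $Q'$ of $Q$. Charge the cost $2^{u-1}$ to $(Q',a)$, which receives at most $2^u$ in total.

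Divide the tree of pools into paths. A path starts at the root or at an active child, and continues through inactive children. Suppose a path starts at $Q_0$, where $a$ has $w$ readers. The charges to $a$ along the path form a geometric sum of at most $8w/\Delta$. The whole path is therefore charged at most $8d|Q_0|/\Delta$. Each position lies in the first pool of at most $d+1$ paths. The total charge is thus at most $8d(d+1)n/\Delta\le\gamma n$, which proves \eqref{eq:cost}.

\subsubsection{The sets $W_i$}
Let $S_1=I$, and obtain $S_u$ by keeping each element of $S_{u-1}$ independently with probability $1/2$. Start with $W_i^0=\{i\}$. For each pool $Q$ of round $u$ and each $i\in Q$, set
\begin{align*}
P_Q&=\bigcup_{i'\in Q\cap S_u}W_{i'}^{u-1},\\
W_i^u&=W_i^{u-1}\cup\bigcup_a\big(P_Q\cap\cN_e(a)\big),
\end{align*}
where $a$ ranges over the bits of $\cN_d(i)$ settled by $Q$. Put $W_i=W_i^U$.

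Both the pools and the sets $S_u$ are nested. By induction over the later rounds, $W_i\subseteq P_Q$ for all $i\in Q\cap S_u$. So if $i\in Q\cap S_U$ and $Q$ settles $a\in\cN_d(i)$, then
\begin{equation}\label{eq:trace}
W_i\cap\cN_e(a)=P_Q\cap\cN_e(a).
\end{equation}

\subsubsection{The decoders often err}
Let $Y$ be uniform on $\{0,1\}^I$, with $X^n$, $Y$ and the sets $(S_u)$ independent. Write $X[W]$ for the message that equals $Y$ on $W$ and $X^n$ elsewhere. Let $\cF_u$ consist of $S_1,\dots,S_u$ and the bits $f_a(X[P_Q])$ for all pairs $(Q,a)$ settled up to round $u$. Define
\[
h_u=H(Y_{S_u}\mid\cF_u)/\rho_u.
\]
Then $h_1\ge|I|-m_1$. Shearer's inequality~\cite{cgfs} implies that keeping each coordinate of a random vector independently with probability $1/2$ retains, on average, at least half of its entropy. Thus
\[
H(Y_{S_u}\mid\cF_{u-1},S_u)\ge\tfrac12H(Y_{S_{u-1}}\mid\cF_{u-1}).
\]
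Round $u$ reveals $m_u$ more bits, so $h_u\ge h_{u-1}-m_u/\rho_u$. By \eqref{eq:cost}, $h_U\ge\gamma n$.

By \eqref{eq:trace}, for $i\in S_U$ the estimate $g_i(f(X[W_i]))$ is determined by $\cF_U$. Let $e_i$ be the probability that it differs from $Y_i$, given $i\in S_U$. Subadditivity and Fano's inequality give $h_U\le\sum_iH(e_i)$. By \eqref{eq:fano},
\begin{equation}\label{eq:errors}
\sum_{i\in I}e_i\ge\gamma^2n/4.
\end{equation}

\subsubsection{The sets $W_i$ are small}
Suppose $j\in W_i$, and trace back the rounds in which $j$ first entered each set. This gives distinct positions $j=i_0,i_1,\dots,i_s=i$, rounds $u_1<\dots<u_s$, and bits $a_1,\dots,a_s$. For each $l$:
\begin{itemize}
\item $i_{l-1}$ and $i_l$ share a pool in round $u_l$, and it settles $a_l$;
\item $i_l$ reads $a_l$, and $j\in\cN_e(a_l)$;
\item $i_{l-1}\in S_{u_l}$.
\end{itemize}
Because pools are nested, all these pools contain $i$. The bits $a_l$ are therefore distinct, and $s\le D$. For $l<s$, the positions $i_l$ and $i$ still share a pool in round $u_l+1$. So $i$ is active in all of $u_1,\dots,u_s$, and $s\le d$.

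The first two conditions are deterministic. Given $i\in S_U$, the third holds for all $l$ with probability $\prod_l\rho_{u_l}$. Given $j$ and $i_{l-1}$, there are at most $D$ choices of $a_l$. This choice determines $u_l$ and leaves at most $\Delta/\rho_{u_l}$ choices of $i_l$. Summing over $j$ and over all such sequences,
\[
\sum_{i\in I}\E\big[|W_i|\,\big|\,i\in S_U\big]\le n\sum_{s=0}^{\mu}(D\Delta)^s\le\frac{\gamma^2Kn}{8}.
\]

By Markov's inequality, the events $|W_i|>K$ account for at most $\gamma^2n/8$ in \eqref{eq:errors}. Now fix the sets $(S_u)$ and suppose $|W_i|\le K$. Every message is then at least $p^K$ times as likely under the law of $X^n$ as under that of $X[W_i]$. The $i$th symbol of $X[W_i]$ is $Y_i$, so the lemma follows. \qed

\section{Achievability}

We arrange constant-size blocks in square grids, and store each atypical block in both its row and its column. A small stash covers the blocks whose row and column both overflow. The stash depends on the whole grid, which is where (A3) fails.

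\begin{lemma}\label{lem:sparse}
Let $g\ge4$ be even, $1\le w\le m$, and $L=\lceil gw(2em/w)^{2/g}\rceil$. There are $m$ vectors in $\mathbb F_2^L$, each of weight at most $g$, any $w$ of which are linearly independent.
\end{lemma}
\begin{proof}
Let each vector be the sum of $g$ independent uniform unit vectors. A given set of $u$ vectors sums to zero only if its $ug$ unit vectors can be matched into equal pairs. This has probability at most $(ug/L)^{ug/2}$. The failure probability is therefore at most
\[
\sum_{u=1}^w\Big[\frac{em}{u}\Big(\frac{ug}{L}\Big)^{g/2}\Big]^u\le\sum_{u=1}^w2^{-u}<1.\qedhere
\]
\end{proof}

Such vectors $v_1,\dots,v_m$ give two structures for words $y_1,\dots,y_m\in\mathbb F_2^b$. Each occupies $L$ words.
\begin{itemize}
\item The \emph{syndrome} $\sum_jv_j\otimes y_j$ is linear in $y$. It determines $y$ among the sequences with at most $w/2$ nonzero words.
\item For a set of at most $w$ keys, the \emph{table} is the lexicographically first array in which the entries indexed by $v_j$ sum to $y_j$ for every key $j$. It exists by linear independence. Looking up a key reads at most $g$ fixed words.
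\end{itemize}

\subsection{Proof of Theorem~\ref{thm:ach}}
Choose an even $g\ge4$ with $4/(3g)\le\delta$. Choose $p'\in(p,1/2)$ with $H(p')\le H(p)+\varepsilon/4$. The constants $\beta>0$ and $b$ are fixed below. Let $N=\lceil(3\log n)^{2/3}\rceil$. Split the message into blocks of $b$ symbols, and arrange these in $N\times N$ grids, padding with zeros.

A block is \emph{typical} if its weight is at most $p'b$. Its \emph{residual} is zero if it is typical, and is the block itself otherwise. A \emph{line} is a row or a column of a grid. It is \emph{crowded} if it has more than $\beta N$ atypical blocks. A grid is \emph{admissible} if it has at most $\sqrt N$ crowded rows and at most $\sqrt N$ crowded columns. A message is admissible if all its grids are.

\subsubsection{Encoding}
The codeword has the following parts.
\begin{itemize}
\item \emph{Blocks:} Store the index of each typical block, and a special symbol for each atypical one. This takes at most $bH(p')+2$ bits per block.
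\item \emph{Lines:} Use Lemma~\ref{lem:sparse} with $m=N$ and $w=2\lceil\beta N\rceil$. Store the number of atypical blocks, a flag saying whether the line is crowded, and the syndrome of the residuals. If the line is not crowded, store the table of its atypical blocks. Otherwise fill the table with zeros.
\item \emph{Stash:} Use Lemma~\ref{lem:sparse} with $m=N^2$ and $w=N$. For an admissible grid, store the table of the residuals of all blocks whose row and column are both crowded. For any other grid, store zeros.
\end{itemize}

A stash has $O(N^{1+2/g})$ bits, so the stashes add $o(1)$ to the rate, as do the counters, flags and padding. The line tables and syndromes add $O(\beta^{1-2/g})+o(1)$, with a constant depending only on $g$. Fix $\beta$ so that this is at most $\varepsilon/2$ for large $n$. Then fix $b\ge16/\varepsilon$ so large that the probability $\alpha$ of an atypical block satisfies $\alpha^\beta\le1/8$. For large $n$, the rate is at most $H(p)+\varepsilon$.

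\subsubsection{Local decoding}
Read the entry of the block and the flags of its two lines. Look the block up in both line tables and in the stash. These are $O(1)$ fixed bits. If the block is typical, its entry determines it. Otherwise use the table of an uncrowded line, or the stash if both lines are crowded. For an admissible message this recovers the entire block.

\subsubsection{Local update}
Suppose that the message is admissible before and after the update. The updater reads and rewrites the entry of the block, the data of its two lines, all flags of its grid, and the stash. These are $O(N^{1+2/g})=O((\log n)^{2/3+\delta})$ fixed bits.

It first decodes the old block and computes the new one. This lets it update the block entry and the two counters, flags and syndromes. If one of the two lines is uncrowded before or after the update, the corresponding syndrome reveals all its residuals. So both line tables can be recomputed.

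The old flags list the old keys of the stash, and the old stash gives their values. Of these values, only that of the updated block can change. Every new key lies on a line that has just become crowded, and the residuals of that line are known. So the stash can be recomputed too. The result is exactly the encoding of the new message.

\subsubsection{Probability of error}
Take the encoding of $0^n$ as the initial codeword. Replacing ones by zeros preserves admissibility. Hence all intermediate messages are admissible when an admissible message is written in any order, and every admissible message is good.

A line is crowded with probability at most $2^N\alpha^{\beta N}\le2^{-2N}$. The rows of a grid are independent, and so are its columns. With $s=\lfloor\sqrt N\rfloor+1$, a grid is inadmissible with probability at most
\[
2\,(N2^{-2N})^s\le2^{1-N^{3/2}}\le2n^{-3}.
\]
A union bound over the at most $n$ grids finishes the proof. \qed

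\end{document}
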